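\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sn}{\mathbf{S}^n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent{\bf #1}}
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{2mm}}

\begin{document}

\title{Exact finite-dimensional policy iteration forces a local linear-quadratic structure in analytic stochastic control problems with generic linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven policy iteration needs no function approximation in stochastic linear-quadratic problems, because every step preserves the quadratic forms. This paper proves a converse. Consider a real-analytic controlled diffusion with $n\ge2$ states, $m\le n$ inputs, and state- and control-dependent noise that vanishes at an equilibrium. Suppose that a finite-dimensional space of analytic functions represents every quadratic form to second order, satisfies a transversality condition, and is preserved by policy iteration near the optimal value function. For almost every linearization, and for arbitrary nonlinear terms, we show that there are local state and input coordinates in which the cost is quadratic up to a potential term and all greedy policies are linear. A matrix-valued function of the state then obeys the second-moment equation of a linear system, and the iteration is Kleinman's. Without noise, the problem is linear-quadratic up to a time change and a potential term. If the space is Bellman complete, it consists exactly of the quadratic forms in the new coordinates, and for one Brownian motion the dynamics are determined up to one scalar function.
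\end{abstract}

\noindent{\bf Keywords:} Stochastic linear-quadratic optimal control; policy iteration; Bellman completeness; adaptive dynamic programming; normal form

\section{Introduction}

The linear-quadratic (LQ) problem of Kalman (1960) and its stochastic version (SLQ), due to Wonham (1968), reduce dynamic programming to an equation for one matrix. On an infinite horizon this is the stochastic algebraic Riccati equation (SARE). It can be solved by policy iteration, which alternates a Lyapunov equation with an update of the gain (Kleinman, 1968).

Adaptive dynamic programming carries out this iteration from data. Vrabie et al.\ (2009) and Jiang and Jiang (2012) did so for deterministic systems. For noise that depends on the state and the control, Li et al.\ (2022) dispensed with the matrix $A$, and Zhang and Li (2022) with $A$, $B$ and $C$. Cao et al.\ (2026) also compute the initial stabilizer. These methods have no approximation error, because a finite-dimensional space of value functions is mapped into itself. For nonlinear systems one chooses a finite basis and accepts a residual (Beard et al., 1997; Abu-Khalaf and Lewis, 2005; Jiang and Jiang, 2014). The question is whether a better basis could remove the residual.

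The same question arises in reinforcement learning. Many guarantees assume that a linear class is closed under the Bellman operator (Zanette et al., 2020; Golowich and Moitra, 2024; Wu et al., 2024), or that a class of policies is closed under improvement (Bhandari and Russo, 2024). The LQ problem is the standard example from control; see also Yang and Boyd (2023). We know of no earlier converse for nonlinear controlled diffusions. The closest results concern other equations: invariant subspaces of nonlinear differential operators (Galaktionov and Svirshchevskii, 2007), finite-dimensional term structure models (Filipovi\'c and Teichmann, 2003), and the Riccati equations of affine processes (Cuchiero et al., 2016). Feedback linearization, without or with a time change (Jakubczyk and Respondek, 1980; Sampei and Furuta, 1986), concerns the dynamics alone.

Motivated by the data equation of Zhang and Li (2022), we classify the exact bases of real-analytic problems near an equilibrium. The control may enter the drift, the noise and the cost nonlinearly. We assume $n\ge2$ and $m\le n$, exclude a null set of linearizations, and require the basis to represent all quadratic forms to second order. Theorem 1 shows that a basis satisfying a transversality condition is preserved by policy iteration if and only if it satisfies the moment identity behind that data equation in suitable coordinates. Basis functions of higher order then have no effect on the policy. Theorem 2 gives a sharper normal form under Bellman completeness. Two corollaries treat deterministic systems and nonlinear parametrizations, and Proposition 1 shows that the second-order requirement is generically automatic for spaces containing the optimal value function.

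The proof has two main steps. First, the curvature of the Bellman operator turns a function vanishing to order $k$ into a nonnegative function vanishing to order at least $2k-2$. In a finite-dimensional space this leaves room only for $k=2$. Second, this curvature has rank at most $m$, which forces a matrix of functions to have rank one. Its square root gives the coordinates. We use the familiar reading of policy iteration as Newton's method (Puterman and Brumelle, 1979), and the comparison of lowest-order terms that is standard in normal form theory.

Section 2 states the problem and the conditions on the linearization. Section 3 proves the classification. Section 4 gives two examples, and Section 5 concludes.

\head{Notations.} $\Sn$ is the space of real symmetric $n\times n$ matrices, and $\partial_w$ is the derivative along $w$. A \emph{form} is a homogeneous polynomial. The \emph{order} of an analytic function is the degree of its first nonzero Taylor term at $0$, and that term is its \emph{leading form}. The zero function has infinite order. The set $\Omega\subset\R^n$ is open and connected and contains $0$. We write $\mathcal A$ for the real-analytic functions on $\Omega$ of order at least two, and $[f]=\frac12\nabla^2f(0)$. The nonzero elements of a finite-dimensional subspace of $\mathcal A$ have bounded order.

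\section{Problem formulation and some preliminaries}

Consider the system and the cost
\begin{equation}\label{sys}
dX(s)=a(X,v)\,ds+\sum_{j=1}^d c_j(X,v)\,dW_j(s),\qquad J=\mathbb E\int_0^\infty \ell(X,v)\,ds,
\end{equation}
where the $W_j$ are independent Brownian motions. The case $d=0$ is deterministic.

\head{Assumption 1.} We have $n\ge2$ and $1\le m\le n$. The maps $a,c_j,\ell$ are real analytic on $\Omega\times\R^m$. Up to terms of higher order in $(x,v)$, they equal
\[
Ax+Bv,\qquad C_jx+D_jv,\qquad \ell_0(x,v)=x^TQx+2v^TSx+v^TRv .
\]

We call $(A,B,C_j,D_j,Q,S,R)$ the \emph{linearization}. The generator and the Bellman operator are
\[
\cL^vf=a^T\nabla f+\frac12\sum_jc_j^T\nabla^2f\,c_j,\qquad
H(f)(x)=\inf_{v\in\R^m}\{\cL^vf(x)+\ell(x,v)\}.
\]
Let $\cL_0^v$ be the generator of the linearized system, and set
\[
\cM(x,v)=\cL_0^v(xx^T)=(Ax+Bv)x^T+x(Ax+Bv)^T+\sum_j(C_jx+D_jv)(C_jx+D_jv)^T .
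\]
If $R+\sum_jD_j^TPD_j>0$, then $\ell_0(x,v)+\tr(P\cM(x,v))$ has a minimizer $v=K(P)x$ and a minimum $x^T\cR(P)x$. The SARE is $\cR(P)=0$. Kleinman's step sends $P$ to the solution $P^+$ of
\begin{equation}\label{klein}
\ell_0(x,K(P)x)+\tr\big(P^+\cM(x,K(P)x)\big)=0\qquad\text{for all }x .
\end{equation}

\head{Assumption 2.} The SARE has a solution $P^*$ such that $R^*=R+\sum_jD_j^TP^*D_j>0$ and $K^*=K(P^*)$ stabilizes the linearized system in mean square. There is $V^*\in\mathcal A$ with $H(V^*)=0$ and $[V^*]=P^*$.

\vspace{2mm}
Assumptions 1 and 2 hold throughout.

\head{Definition 1.} A finite-dimensional space $\cV\subset\mathcal A$ is a \emph{critic space} if
\begin{itemize}
\item[(C1)] $\{[g]:g\in\cV\}=\Sn$;
\item[(C2)] for $g$ in a ball around $0$ in $\cV$ and for $x\in\Omega$, the infimum in $H(V^*+g)(x)$ is attained at a \emph{greedy policy} $\pi_g(x)$ that is analytic in $(g,x)$ and satisfies $\pi_g(0)=0$.
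\end{itemize}
The candidate value functions form the set $V^*+\cV$. This is $\cV$ itself in the usual case $V^*\in\cV$, which we do not require. Write $\cL=\cL^{\pi_0}$.

\head{Definition 2.} A critic space is \emph{closed under policy iteration} if for every small $g\in\cV$ there is $g^+\in\cV$ with
\begin{equation}\label{eval}
\cL^{\pi_g}(V^*+g^+)+\ell(\cdot,\pi_g)=0 .
\end{equation}
It is \emph{Bellman complete} if $H(V^*+g)\in\cV$ for every small $g\in\cV$. It is \emph{transversal} if the state $X^*$ under $\pi_0$ stays in $\Omega$ and
\begin{equation}\label{trans}
g(x)=-\lim_{T\to\infty}\mathbb E_x\int_0^T\cL g(X^*(s))\,ds,\qquad g\in\cV,\ x\in\Omega .
\end{equation}

Condition \eqref{trans} says that solving a Lyapunov equation in $\cV$ returns the true accumulated cost. It holds if $d=0$ and $\Omega$ is invariant and attracted to $0$. It also holds on $\R^n$ if the closed loop has linear growth and is mean-square stable, and $g$ and $\cL g$ are $O(|x|^2)$.

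\head{Problem.} Find all problems \eqref{sys} and all critic spaces that are closed under policy iteration or Bellman complete.

\vspace{2mm}
The answer is expressed through the following notion.

\head{Definition 3.} An \emph{LQ chart} consists of maps, analytic near the origin,
\[
\eta(x)=x+O(|x|^2),\quad u(x,v)=v+O(|x|^2+|v|^2),\quad \Phi(x)=xx^T+O(|x|^3)\in\Sn,
\]
such that, with $h=V^*-\tr(P^*\Phi)$,
\begin{equation}\label{chart}
\cL^v\Phi(x)=\cM(\eta,u),\qquad \ell(x,v)=\ell_0(\eta,u)-\cL^vh(x).
\end{equation}
The potential term $\cL^vh$ contributes only boundary terms to the cost, as in the reward shaping of Ng et al.\ (1999).

We now normalize the problem. Replace $\ell$ by $\ell+\cL^vV^*$, and substitute $\pi_0(x)+(R^*)^{-1/2}v$ for $v$. Then
\begin{equation}\label{norm}
V^*=0,\qquad \pi_0=0,\qquad \ell\ge0,\qquad \ell(x,0)=0,\qquad \ell_0=|v|^2 .
\end{equation}
The new matrices are $A+BK^*$, $B(R^*)^{-1/2}$, $C_j+D_jK^*$ and $D_j(R^*)^{-1/2}$. Definitions 1 and 2 are unaffected. Given the first identity in \eqref{chart}, the second says that $\ell+\cL^vV^*=(u-K^*\eta)^TR^*(u-K^*\eta)$. Hence an LQ chart $(\eta,u,\Phi)$ of the normalized problem gives the LQ chart $(\eta,K^*\eta+(R^*)^{-1/2}u,\Phi)$ of the original one.

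\emph{From here through Lemma 7 the problem is normalized}, and $A,B,C_j,D_j$ denote the new matrices. Put $\cL_0=\cL_0^0$. By mean-square stability, $\cL_0$ is invertible on quadratic forms.

A function $f$ is \emph{inert} if $\cL^vf$ does not depend on $v$. For forms we use this word with $\cL_0^v$ in place of $\cL^v$. If $f$ has order $k$ and leading form $p$, then $\cL^vf=\cL_0^vp$ up to terms of degree greater than $k$ in $(x,v)$. So the leading form of an inert function is inert. A form is \emph{null} if it equals $\cL_0p$ for an inert form $p$ of degree at least three.

Let $\cQ$ be the space of quadratic forms on $\Sn$. Define $\iota:\Sn\to\cQ$ and $\cK_x\subset\Sn$ by
\[
G_P=B^TP+\sum_jD_j^TPC_j,\qquad \iota(Z)(P)=\tr(G_PZG_P^T),\qquad \cK_x=\{P:G_Px=0\}.
\]
Let $\cT_x$ be the space of $q\in\cQ$ that agree on $\cK_x$ with some $\iota(Z)$. Call $x\ne0$ \emph{good} if the matrices $G_P^TG_P$ with $P\in\cK_x$ span $\{M\in\Sn:Mx=0\}$. Equivalently, $\iota(Z)$ vanishes on $\cK_x$ only when $Z=xe^T+ex^T$ for some $e$.

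\head{Definition 4.} The linearization is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $\cL_0$ is injective on the forms of each degree $k\ge2$.
\item[(R2)] No nonzero space of inert forms of a degree $k\ge3$ is invariant under $\cL_0$.
\item[(R3)] For every nonzero $x\in\C^n$, the map $P\mapsto G_Px$ sends the complex symmetric matrices onto $\C^m$. Some real $x$ is good.
\item[(R4)] If an $\Sn$-valued form $E$ has null entries, and $s^TE(x)s=0$ whenever $s^Tx=0$, then $E=0$.
\item[(R5)] If a $\cQ$-valued form $q$ has null entries, and $q(x)\in\cT_x$ on a nonempty open set, then $q$ takes its values in $\iota(\Sn)$.
\end{itemize}

Here (R1) is a nonresonance condition, and (R2) is a Hautus test for the higher moments.

The space $\cT_x$ is spanned by $\iota(\Sn)$ and the forms $(G_Px)^Tw(P)$ with $w$ linear. So it is the column space of a matrix that is polynomial in $x$ and the data. Let $r$ be $n(n-1)/2$ plus the dimension of the space of $q\in\cQ$ that vanish on a given subspace of codimension $m$. Then $\dim\cT_x\le r$ always, and under the first part of (R3) equality holds at $x\ne0$ exactly when $x$ is good. Thus (R3) has three consequences. The good points form an open dense set. The map $\iota$ is injective, since $n\ge2$. Finally, by the minors of size $r+1$, a polynomial $q$ with $q(x)\in\cT_x$ on an open set has this property at every good $x$.

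\head{Lemma 1.} Lebesgue almost every linearization with a solution $P^*$ as in Assumption 2 is regular. This is also true within the class where all $D_j=0$. If $d=0$, $(A,B)$ is controllable and $B$ has rank $m$, then (R1)--(R4) hold, and so does (R5) if $m=1$.

\head{Proof.} \emph{Step 1: no noise.} Let $C_j=D_j=0$, with $A$ Hurwitz, $(A,B)$ controllable and $B$ of rank $m$. The eigenvalues of $\cL_0$ on forms of degree $k$ are sums of $k$ eigenvalues of $A$. This gives (R1).

Given an invariant space of inert forms, consider the vectors $w$ such that $\partial_w$ annihilates it. They include the range of $B$. They form an $A$-invariant subspace, because $\partial_w\cL_0=\cL_0\partial_w+\partial_{Aw}$. This gives (R2).

The first part of (R3) holds because $G_Px=B^TPx$. For $P=ss^T$ with $s\perp x$ we have $G_P^TG_P=|B^Ts|^2ss^T$. Hence $x\neq0$ is good unless the range of $B$ is $\R x$.

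By Heymann (1968), there are $F$ and $b$ in the range of $B$ such that $(A+BF,b)$ is controllable. If $s^Tb\ne0$, the input along $b$ can keep the state in $s^\perp$. In controller form, the entries of $s$ are proportional to the coefficients of the characteristic polynomial of this motion. So the motion is asymptotically stable for all $s$ in a nonempty open set $\mathcal S$. Now let $E=\cL_0p$ be as in (R4), where $p$ has inert entries. For $s\in\mathcal S$, the form $s^Tps$ is constant along the motion and therefore vanishes on $s^\perp$. It is also constant along $b$, so it is zero. Hence $p=0$, which gives (R4).

\emph{Step 2: if $m=1$, then (R3) and (R4) imply (R5).} Here $P\mapsto G_P$ is onto $\R^{1\times n}$. Choose $P_i$ such that $G_{P_i}$ is the $i$th unit row. On the open set write $q(x)(P)=(G_Px)w_x(P)+\iota(Z_x)(P)$, and fix $P'$ with $G_{P'}=0$. The vector $f(x)$ with the null entries $2q(x)(P_i,P')$ equals $w_x(P')x$ there, so it is parallel to $x$ everywhere. Condition (R4), applied to $ef^T+fe^T$ with a constant $e\ne0$, gives $f=0$. Thus $q(x)(P)$ depends only on $G_P$, which means that $q(x)\in\iota(\Sn)$.

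\emph{Step 3: if $m\ge2$, then (R5) holds for $A=-I$, $B=(I_m,0)^T$, $C_j=D_j=0$.} Here every $x\ne0$ is good, and null forms are constant along the range of $B$. If $m=n$, they are zero. Otherwise fix $x$ outside the range of $B$, and put $q=q(x)$ and $x_y=x+By$. For every $y\in\R^m$ we can write
\[
q(P)=(G_Px_y)^Tw_y(P)+\iota(Z_y)(P).
\]
With $\nu(s)=s^TBB^Ts$, this gives for $s\in\C^n$
\begin{equation}\label{ver}
q(ss^T)=(s^Tx_y)\,s^TBw_y(ss^T)+\nu(s)\,s^TZ_ys .
\end{equation}
If $\nu(s)=0$ and $B^Ts\ne0$, the real and imaginary parts of $B^Ts$ are independent. Then $s^Tx_y=0$ for some real $y$. So $q(ss^T)$ vanishes on $\{\nu=0\}$, and the squarefree polynomial $\nu$ divides it. After subtracting an element of $\iota(\Sn)$, we may assume $q(ss^T)\equiv0$.

By \eqref{ver}, $s^Tx_y$ now divides $s^TZ_ys$. Hence $\iota(Z_y)$ and $q$ vanish on $\cK_{x_y}$. Every $P$ with $B^TPB$ invertible lies in some $\cK_{x_y}$, so $q=0$.

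\emph{Step 4: genericity.} Regard (R1)--(R5) as conditions on arbitrary $(A,B,C_j,D_j)$, and fix the degree. Conditions (R1), (R2) and (R4) each hold when a certain matrix, polynomial in the data, has trivial kernel. For (R2) this is the observability matrix of $\cL_0$ with output $p\mapsto\cL_0^vp-\cL_0p$. For (R4) it expresses the linear equations on $p$ used in Step 1.

The first part of (R3) fails exactly when there are nonzero complex $x,y$ with $y^TG_Px=0$ for all $P$. By projective elimination this is an algebraic condition. The second part is the nonvanishing of a minor of size $r$.

For (R5), fix a complement $\cQ'$ of $\iota(\Sn)$ at the example of Steps 1--2 or of Step 3. It remains a complement outside a proper algebraic set. Consider the $\cQ'$-valued forms $p$ with inert entries such that $\cT_x$ and $\cL_0p(x)$ span a space of dimension at most $r$ for all $x$. They are the solutions of linear equations with coefficients polynomial in the data. If $p=0$ is the only solution, then (R5) holds in this degree. This is the case at the example.

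All the examples have $C_j=D_j=0$. So the irregular data lie in a countable union of proper algebraic sets, also within the class $D_j=0$. Finally, the original linearization is a smooth function of the normalized matrices and $(P^*,K^*,R^*)$. This map acts between spaces of equal dimension, so it sends null sets to null sets. \done

\section{Classification of the exact critic spaces}

Let $\cV$ be a critic space, and put
\[
\cW=\cL\cV,\qquad \cN=\{g\in\cV:[g]=0\}.
\]
The letter $D$ in front of $H$ or $\pi$ denotes differentiation in $g\in\cV$. The envelope formula gives $DH(g)f=\cL^{\pi_g}f$ on $\Omega$. Let $\beta_g(f)=\partial_v\cL^vf$ and $\Lambda_g=\partial_v^2(\cL^vg+\ell)$, both taken at $v=\pi_g(x)$. For small $g$ and $x$ we have $\Lambda_g>0$, and differentiating the first-order condition gives
\begin{equation}\label{curv}
D\pi_gf=-\Lambda_g^{-1}\beta_g(f),\qquad D^2H(g)[f,f]=-\beta_g(f)^T\Lambda_g^{-1}\beta_g(f).
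\end{equation}
In particular, $D^2H(g)(x)$ has rank at most $m$. The lowest-order terms in $x$ are
\begin{equation}\label{jet}
[H(g)]=\cR([g]),\qquad (D\pi_0f)(x)=-G_{[f]}x+O(|x|^2).
\end{equation}

The first lemma shows that the curvature of $H$ raises the order.

\head{Lemma 2.} Assume (R3), and let $f\in\cV$ have order $k$. For small $g$, the function $-D^2H(g)[f,f]$ is nonnegative on $\Omega$ and has order at least $2k-2$. If it is zero for all small $g$, then $f$ is inert.

\head{Proof.} As an infimum of affine functions, $H(g)(x)$ is concave in $g$. Since $c_j(x,\pi_g(x))=O(|x|)$, we have $\beta_g(f)=O(|x|^{k-1})$, and \eqref{curv} gives the order. If the function is zero for all small $g$, then $\partial_v\cL^vf$ vanishes at the points $(x,\pi_g(x))$ with $x$ and $g$ small. By \eqref{jet}, (C1) and (R3), these points cover an open set. By analyticity, $\partial_v\cL^vf=0$ everywhere. \done

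Closure under policy iteration does not keep $H(g)$ in $\cV$. It does keep $H(g)$ in another finite-dimensional space.

\head{Lemma 3.} If $\cV$ is closed under policy iteration and $\cL$ is injective on $\cV$, then $H(g)\in\cW$ for all small $g$. Condition (C1) is not needed here.

\head{Proof.} Equation \eqref{eval} reads $\cL^{\pi_g}g^+=-\ell(\cdot,\pi_g)$. By \eqref{norm}, the right side is $O(|g|^2)$ at each point. Evaluating at finitely many points that determine the elements of $\cW$, we get $g^+=O(|g|^2)$. The same equation can be written as
\[
H(g)-DH(g)g=-DH(g)g^+ .
\]
Let $\lambda$ be a finite linear combination of point evaluations that annihilates $\cW$. The analytic function $F(g)=\lambda H(g)$ has $F(0)=0$ and $DF(0)=\lambda\cL=0$. Suppose it has a first nonzero Taylor term $F_k$, so that $k\ge2$. After applying $\lambda$, the left side begins with $(1-k)F_k$, while the right side is $O(|g|^{k+1})$. This is impossible, so $F=0$. A function annihilated by all such $\lambda$ belongs to $\cW$. \done

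Next we need a statement of Liouville type for the linearization.

\head{Lemma 4.} Assume (R2). If $p$ is an inert form of positive degree with $p\ge0$ and $\cL_0p\le0$, then $p=0$.

\head{Proof.} Let $Y=\{w:\partial_wp\equiv0\}$. We first note that $\sum_j\partial_{e_j}^2p\le0$ implies $e_j\in Y$ for all $j$. Indeed, $y\mapsto p(x+\sum_jy_je_j)$ is then a nonnegative superharmonic polynomial, so its spherical means are bounded. Its term of highest degree is nonnegative, and so it must be constant.

The part of $\cL_0^vp$ that is quadratic in $v$ vanishes, so $D_jv\in Y$ for all $v$. The linear part then gives $Bv\in Y$. For $w\in Y$ and all real $t$,
\[
0\ge\cL_0p(x+tw)=\cL_0p(x)+t\Big(\partial_{Aw}p(x)+\sum_j(C_jx)^T\nabla\partial_{C_jw}p(x)\Big)+\frac{t^2}2\sum_j\partial^2_{C_jw}p(x).
\]
The coefficient of $t^2$ is nonpositive, so $C_jw\in Y$. The expression is then affine in $t$, so $Aw\in Y$. Consequently the cubic forms that are constant along $Y$ are inert and form an $\cL_0$-invariant space. By (R2), $Y=\R^n$, and $p=0$. \done

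We treat two cases together.
\begin{itemize}
\item[] \emph{Case A:} $\cV$ is transversal and closed under policy iteration, and the linearization is regular.
\item[] \emph{Case B:} $\cV$ is Bellman complete, and (R2) and (R3) hold.
\end{itemize}

\head{Lemma 5.} In both cases $\cL$ is injective on $\cV$, and $H(g)\in\cW$ for small $g$. In Case A, all elements of $\cN$ are inert, and every nonzero element of $\cW$ of order at least three has a null leading form. In Case B, $\cN=0$ and $\cW=\cV$.

\head{Proof.} In Case A the first sentence follows from \eqref{trans} and Lemma 3. So all derivatives of $H$ take their values in $\cW$.

Suppose that $\cW$ contains a nonzero function $w\ge0$ of order $k\ge3$. Choose it with $k$ maximal, and write $w=-\cL f$ with $f\in\cV$. By \eqref{trans}, $f\ge0$. By (R1), $f$ has order $k$. Its leading form $p$ therefore satisfies $p\ge0$ and $\cL_0p\le0$. The functions $-D^2H(g)[f,f]$ are nonnegative elements of $\cW$ of order at least $2k-2>k$, so they vanish. By Lemma 2, $f$ is inert, and hence so is $p$. This contradicts Lemma 4. Thus no such $w$ exists.

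Lemma 2 now shows that every $f\in\cN$ is inert. If $\cL f\ne0$ has order at least three, then by (R1) so does $f$. The leading form of $\cL f$ is then $\cL_0p$, where $p$ is the inert leading form of $f$.

In Case B all derivatives of $H$ take their values in $\cV$. In particular, $\cL\cV\subset\cV$. Suppose that the largest order of a nonzero element of $\cV$ is $k\ge3$. By Lemma 2 the elements of order at least $k$ are inert. They form an $\cL$-invariant space, so their leading forms contradict (R2). Hence $\cN=0$. Since $\cL_0$ is invertible on quadratic forms, $\cL$ is invertible on $\cV$. \done

The rank bound in \eqref{curv} now produces the state coordinates.

\head{Lemma 6.} In both cases there are a matrix $\Phi=xx^T+O(|x|^3)$ with entries in $\cV$ and a map $\eta=x+O(|x|^2)$, analytic near $0$, such that for small $P$ and $x$,
\begin{equation}\label{ric}
H(\tr(P\Phi))(x)=\eta(x)^T\cR(P)\eta(x).
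\end{equation}
In Case B, $\Phi=\eta\eta^T$.

\head{Proof.} We use the following fact twice. If two families $q_t,q_t'\in\cQ$ of rank at most $m$ converge to a form of rank $m$ with kernel $\cK$, then
\begin{equation}\label{schur}
(q_t-q'_t)|_{\cK}=o(|q_t-q'_t|).
\end{equation}
Indeed, the Schur complement onto $\cK$ is a smooth map near the limit. It vanishes on both families, and its derivative at the limit is restriction to $\cK$.

\emph{Step 1: the terms of degree two in $P$.} By Lemma 5 and \eqref{curv}, $\Gamma(x)=-\frac12D^2H(0)(x)$ is a quadratic form on $\cV/\cN\cong\Sn$. Its entries lie in $\cW$, and $\Gamma(x)=\iota(xx^T)+O(|x|^3)$ by \eqref{jet}. Fix a complement $\cQ'$ of $\iota(\Sn)$ and write
\[
\Gamma(x)=\iota(Z(x))+q(x),\qquad q(x)\in\cQ' .
\]
The entries of $Z$ and $q$ lie in $\cW$, with $Z=xx^T+O(|x|^3)$ and $q=O(|x|^3)$.

Let $x$ be good, and fix a complement $\mathcal E$ of $\{xe^T+ex^T:e\in\R^n\}$ in $\Sn$. By the inverse function theorem,
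\[
t^{-2}Z(tx)=y_ty_t^T+E_t,\qquad y_t\to x,\quad E_t\in\mathcal E,\quad E_t\to0\qquad(t\to0).
\]
Apply \eqref{schur} to $t^{-2}\Gamma(tx)$ and $\iota(y_ty_t^T)$. This gives
\begin{equation}\label{lin}
\big(\iota(E_t)+t^{-2}q(tx)\big)\big|_{\cK_x}=o\big(|E_t|+t^{-2}|q(tx)|\big).
\end{equation}
Since $x$ is good, $E\mapsto\iota(E)|_{\cK_x}$ is injective on $\mathcal E$. Hence $E_t=O(t^{-2}|q(tx)|)$.

In Case B, $q=0$ by Lemma 5. In Case A, suppose that $q$ has a leading form $q_k\ne0$. Its entries are null by Lemma 5. Divide \eqref{lin} by $t^{k-2}$ and pass to a convergent subsequence. This gives $q_k(x)\in\cT_x$ for every good $x$. By (R5), $q_k$ takes its values in $\iota(\Sn)\cap\cQ'=0$, a contradiction. So $q=0$ in both cases. Then $E_t=0$ for small $t$, and by analyticity all $2\times2$ minors of $Z$ vanish.

\emph{Step 2: a square root.} Convergent power series form a unique factorization domain. The series $Z_{11}$ and $Z_{22}$ are coprime, since their leading forms are $x_1^2$ and $x_2^2$. As $Z_{11}Z_{22}=Z_{12}^2$, we get $Z_{11}=\eta_1^2$ with $\eta_1=x_1+O(|x|^2)$. The prime $\eta_1$ divides $Z_{1i}^2=Z_{11}Z_{ii}$, so $\eta_i=Z_{1i}/\eta_1$ is analytic. Thus $Z=\eta\eta^T$ and
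\begin{equation}\label{gram}
\Gamma(x)(P)=|G_P\eta(x)|^2 .
\end{equation}
The entries of $\cM(\eta,0)$ are linear combinations of those of $Z$, so they lie in $\cW$. Let $\Phi$ be the symmetric matrix with entries in $\cV$ such that $\cL\Phi=\cM(\eta,0)$. Since $\cL_0$ is invertible on quadratic forms, $\Phi=xx^T+O(|x|^3)$. In Case B the entries of $\Phi-Z$ lie in $\cN=0$.

\emph{Step 3: the higher terms in $P$.} Let $\Delta(P,x)$ be the difference of the two sides of \eqref{ric}. As a function of $x$ it lies in $\cW$ and has order at least three. In Case B it is therefore zero.

In Case A, the Taylor terms of $\Delta$ of degree at most two in $P$ vanish, by \eqref{gram} and the choice of $\Phi$. Suppose that $\Delta_i$ is the first nonzero term, so $i\ge3$. Choose $P$ such that the Hessian in $P$, $q(x)=D_P^2\Delta_i(P,x)$, is not identically zero. For small $x\ne0$, the Hessians at $tP$ of both sides of \eqref{ric} have rank at most $m$. For the right side this is \eqref{curv} applied to the linearization. Both tend to $-2\Gamma(x)$, and their difference is $t^{i-2}q(x)+O(t^{i-1})$. By \eqref{schur}, $q(x)$ vanishes on $\cK_{\eta(x)}$.

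The leading form $q_k$ of $q$ has null entries. Since $\cK_{\eta(tx)}\to\cK_x$, the form $q_k(x)$ vanishes on $\cK_x$. By (R5), $q_k=\iota(E)$ for a form $E$ with null entries. At good $x$, and hence by continuity at all $x$, we have $s^TE(x)s=0$ for $s\perp x$. By (R4), $E=0$, a contradiction. \done

It remains to construct the input coordinate. The difficulty is that the greedy policies reach only the value $v=0$ over $x=0$.

\head{Lemma 7.} In both cases there is a map $u$ such that $(\eta,u,\Phi)$ is an LQ chart.

\head{Proof.} Write $\pi_P$ for the greedy policy of $\tr(P\Phi)$. Differentiating \eqref{ric} in $P$ gives the first identity below. Substituting it back into \eqref{ric} gives the second:
\begin{equation}\label{env}
\cL^{\pi_P}\Phi=\cM(\eta,K(P)\eta),\qquad \ell(\cdot,\pi_P)=(K(P)\eta)^T(K(P)\eta).
\end{equation}
Extend all maps holomorphically near the origin. Let $x_0\in\C^n$ be small and nonzero. By (R3), there is an $m$-dimensional space $T$ of complex symmetric matrices on which $P\mapsto G_P\eta(x_0)$ is invertible. By \eqref{curv} and \eqref{gram},
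\[
\tfrac12(D\pi_0P)^T\Lambda_0(D\pi_0P)=(G_P\eta)^T(G_P\eta).
\]
At $x_0$ the right side is nondegenerate on $T$, so $D\pi_0$ is invertible on $T$. Thus
\[
u(x,\pi_P(x))=K(P)\eta(x),\qquad P\in T,
\]
defines a holomorphic map $u$ near $(x_0,0)$. It satisfies $u(x,0)=0$ and, by \eqref{env}, both identities in \eqref{chart}.

The derivative of $u\mapsto\tr(P\cM(\eta,u))$ at $u=0$ is $2G_P\eta$. So $u\mapsto\cM(\eta,u)$ is an immersion there by (R3), and \eqref{chart} determines the germ of $u$ uniquely. The germs therefore agree on overlaps and commute with complex conjugation. By compactness they define $u$ on a set $\{r_1<|x|<r_2,\ |v|<\varepsilon\}$. Since $n\ge2$, Hartogs' theorem extends $u$ holomorphically to $\{|x|<r_2,\ |v|<\varepsilon\}$. The identities persist, and $u$ is real at real points.

Finally, let $U=\partial_vu(0,0)$. The terms of \eqref{chart} that are bilinear in $(x,v)$ give $(Uv)^TG_Px=v^TG_Px$ for all $P$. Hence $U=I$. \done

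We now return to the original variables and state the main results.

\head{Theorem 1.} Let Assumptions 1 and 2 hold with a regular linearization, and let $\cV$ be a transversal critic space. Then $\cV$ is closed under policy iteration if and only if there is an LQ chart such that
\begin{equation}\label{dec}
\cV=\{\tr(P\Phi):P\in\Sn\}\oplus\cN,
\end{equation}
where $\cN$ consists of inert functions of order at least three. In that case, for $P$ near $P^*$ and small $f\in\cN$, the greedy policy of $h+\tr(P\Phi)+f$ is given near the origin by
\[
u=K(P)\eta .
\]
Its evaluation is $h+\tr(P^+\Phi)$, where $P^+$ is given by Kleinman's step \eqref{klein}.

\head{Proof.} Necessity follows from Lemmas 5--7 in Case A. Conversely, assume \eqref{chart} and \eqref{dec}. The expression minimized in $H(h+\tr(P\Phi)+f)$ is
\[
\ell_0(\eta,u)+\tr(P\cM(\eta,u))+\cL f .
\]
Its only critical point near the origin is $u=K(P)\eta$. By \eqref{klein}, the function $h+\tr(P^+\Phi)$ solves \eqref{eval} near the origin. By analyticity it does so on $\Omega$. This direction uses neither regularity nor transversality. \done

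\head{Remark 1.} For bounded stopping times $\tau_1\le\tau_2$, as long as $(X,v)$ stays in a compact part of the chart, It\^o's formula and \eqref{chart} give
\[
\mathbb E\big[\Phi(X(\tau_2))-\Phi(X(\tau_1))\big]=\mathbb E\int_{\tau_1}^{\tau_2}\cM(\eta,u)\,ds .
\]
For $d=1$ and $(\Phi,\eta,u)=(xx^T,x,v)$, this is the identity from which Lemma 2 of Zhang and Li (2022) follows. Under the hypotheses of Theorem 1, every exact scheme thus rests on the same identity as theirs.

\head{Theorem 2.} Let Assumptions 1 and 2, (R2) and (R3) hold. A critic space $\cV$ is Bellman complete if and only if there is an LQ chart with $\Phi=\eta\eta^T$ and $\cV=\{\eta^TP\eta:P\in\Sn\}$ near the origin. In particular, $\dim\cV=n(n+1)/2$. If $d=0$, the dynamics in this chart are $\dot\eta=A\eta+Bu$. If $d=1$, they are
\begin{equation}\label{gauge}
d\eta=\big[A\eta+Bu-\lambda(C\eta+Du)-\tfrac12\lambda^2\eta\big]ds+\big[C\eta+Du+\lambda\eta\big]dW
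\end{equation}
for an analytic scalar function $\lambda(\eta,u)$ with $\lambda(0,0)=0$. Every such $\lambda$ gives $\cL^v(\eta\eta^T)=\cM(\eta,u)$.

\head{Proof.} Necessity follows from Lemmas 5--7 in Case B. Conversely, such a chart gives $H(h+\eta^TP\eta)=\eta^T\cR(P)\eta\in\cV$.

Let $d\le1$, and let $\alpha$ and $\sigma$ be the drift and noise coefficients of $\eta(X)$. Put $\alpha_0=A\eta+Bu$ and $\sigma_0=C\eta+Du$, with $\sigma=\sigma_0=0$ if $d=0$. The first identity in \eqref{chart} is
\begin{equation}\label{mom}
(\alpha-\alpha_0)\eta^T+\eta(\alpha-\alpha_0)^T+\sigma\sigma^T-\sigma_0\sigma_0^T=0 .
\end{equation}
Hence $\eta\wedge\sigma=\pm\eta\wedge\sigma_0$, with a constant sign by analyticity. Since $\sigma$ has linear part $\sigma_0$, we may take the sign to be $+$. As $n\ge2$, it follows that $\sigma-\sigma_0=\lambda\eta$ with $\lambda$ analytic and $\lambda(0,0)=0$. Then \eqref{mom} is equivalent to $\alpha=\alpha_0-\lambda\sigma_0-\frac12\lambda^2\eta$. \done

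Theorem 2 needs no transversality, so $\Omega$ may be arbitrarily small. The freedom $\lambda$ is a real analogue of the passage between linear and nonlinear stochastic Schr\"odinger equations with the same density matrix (Gisin and Percival, 1992). The theorem shows that there is no further freedom.

Without noise, the chart of Theorem 1 also makes the dynamics linear, up to a time change.

\head{Corollary 1.} Let $d=0$, and let $(A,B)$ be controllable. Suppose that $m=1$ or that the linearization is regular. If some transversal critic space is closed under policy iteration, then there are local analytic coordinates $(\xi(x),w(x,v))$, tangent to the identity, and an analytic function $\rho(x)$ with $\rho(0)=1$, such that
\[
\dot\xi=\rho\,(A\xi+Bw),\qquad \ell=\rho\,\ell_0(\xi,w)-\dot h .
\]

\head{Proof.} By Lemma 1 and Theorem 1 there is an LQ chart. Use $(\eta,u)$ as coordinates. Along every trajectory,
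\[
\frac{d}{dt}\,s^T\Phi s=2(s^T\eta)\,s^T(A\eta+Bu).
\]
Let $s$ belong to the open set $\mathcal S$ of Step 1 in Lemma 1. By the implicit function theorem, a feedback keeps $\eta$ in $s^\perp$ and drives it to $0$ locally. So $s^T\Phi s$ vanishes on $s^\perp$ near $0$. Other inputs are transverse to $s^\perp$, so it vanishes there to second order.

Let $\Phi_k$ be a Taylor term of $\Phi$ in $\eta$. The polynomial $s^T\Phi_k(\eta)s$ vanishes to second order on an open part of the irreducible hypersurface $\{s^T\eta=0\}$. It is therefore divisible by $(s^T\eta)^2$, and the quotient does not depend on $s$. Hence $\Phi=\rho^{-1}\eta\eta^T$ with $\rho$ analytic and $\rho(0)=1$. Put $\xi=\rho^{-1/2}\eta$ and $w=\rho^{-1/2}u$ in \eqref{chart}. \done

When the noise is not controlled, nonlinear parametrizations give nothing new at a regular parameter value.

\head{Corollary 2.} Let $a$ be affine in $v$, let the $c_j$ be independent of $v$, and let $\ell$ be quadratic and strictly convex in $v$. Let $g_\theta\in\mathcal A$ be jointly analytic in $(\theta,x)$, with $\theta\in\R^N$ and $g_0=0$. Suppose that the derivatives $\partial_{\theta_i}g_\theta|_{\theta=0}$ form a basis of a transversal critic space $\cV$. Suppose also that, for small $\theta$, equation \eqref{eval} with $g=g_\theta$ has a solution $g_{\theta^+}$, where $\theta^+\to0$ as $\theta\to0$. Then $\cV$ is closed under policy iteration. So an LQ chart exists if the linearization is regular.

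\head{Proof.} Here $H(V^*+g)=\cL g-\Gamma(g,g)$ with $\Gamma$ bilinear, and \eqref{eval} reads
\[
\cL g^+-2\Gamma(g,g^+)=-\Gamma(g,g).
\]
Since $\cL$ is injective on $\cV$, evaluation at finitely many points gives $\theta^+=O(|\theta|^2)$. Put $\theta=t\theta_0$, divide by $t^2$, and let $t\to0$ along a subsequence. This gives $\Gamma(g,g)\in\cL\cV$ for every $g\in\cV$. So for small $g\in\cV$, the map $f\mapsto\cL f-2\Gamma(g,f)$ is a bijection from $\cV$ to $\cL\cV$, and \eqref{eval} is solvable in $\cV$. \done

Finally, we show that (C1) is generically redundant for an ordinary linear basis.

\head{Proposition 1.} For almost every linearization the following holds. Let a finite-dimensional space $\cV\subset\mathcal A$ contain $V^*$ and satisfy (C2). If $\cV$ is Bellman complete, or is transversal and closed under policy iteration, then it satisfies (C1).

\head{Proof.} Use the normalized matrices, and let $\cL_0$ act on $\Sn$ through quadratic forms. Take the second-order term of $H$ and apply Lemma 3 or completeness. This shows that $[\cV]$ is closed under the product
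\[
P*P'=-\tfrac12\cL_0^{-1}(G_P^TG_{P'}+G_{P'}^TG_P).
\]
It also contains the original $P^*$. That $P^*$ generates $\Sn$ means that some minor, rational in $P^*$ and the normalized matrices, is nonzero. So one example suffices.

Take no noise and $A=-\mathrm{diag}(a_i)$ with distinct $a_i>0$. Let the first column of $B$ be $\mathbf 1=(1,\dots,1)^T$, and let the other columns be zero. On the vectors $\kappa=P\mathbf 1$ the product induces
\[
(\kappa\circ\kappa')_j=\sum_i\frac{\kappa_i\kappa'_j+\kappa'_i\kappa_j}{2(a_i+a_j)} .
\]
If $\kappa$ generates $\R^n$, then $P$ generates $\Sn$. Let $T$ be multiplication by the first unit vector $e_1$, and put $\mu=1/(2a_1)$ and $\kappa=e_1+\varepsilon\mathbf 1$. Consider $\kappa$, the vector $(\kappa\circ\kappa-\mu\kappa)/\varepsilon$, and the repeated products of the latter with $\kappa$. As $\varepsilon\to0$ they tend to $e_1$ and the vectors $T^i(2T-\mu)\mathbf 1$. Modulo $e_1$, the map $T$ is diagonal with the distinct entries $1/(2(a_1+a_j))$, $j\ge2$, none of which equals $\mu/2$. So these limits span $\R^n$, and $\kappa$ generates $\R^n$ for small $\varepsilon\ne0$. \done

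\section{Examples}

\head{Example 1.} Consider
\[
\dot x_1=x_2,\qquad \dot x_2=F(x_1)+v,\qquad \ell=x^TQx+v^2,
\]
where $Q>0$ and $F$ is analytic with $F(0)=0$. The value function is analytic near $0$ (Lukes, 1969). Let $\Omega$ be a small sublevel set of it, so that every critic space is transversal. Suppose that a critic space contains $V^*$ and is closed under policy iteration. Then Corollary 1 applies. The potential $h$ lies in $\cN$, so it is inert and depends only on $x_1$.

The equation $\dot\xi_1=\rho\xi_2$ gives $\xi_1=\xi_1(x_1)$ and $\xi_1'x_2=\rho\xi_2$. The equation for $\xi_2$ shows that $w$ is affine in $v$ with slope $\partial_2\xi_2/\rho$. The cost identity
\[
x^TQx+v^2+h'(x_1)x_2=\rho\,(\xi^TQ\xi+w^2)
\]
then gives $w=v/\sqrt\rho$ and $\partial_2\xi_2=\sqrt\rho$. Hence $\xi_2(\partial_2\xi_2)^2=\xi_1'x_2$, with $\xi_2=0$ at $x_2=0$. Integration yields $\xi_2=\kappa x_2$ and $\rho=\kappa^2$, where $\kappa^3=\xi_1'(x_1)$. The coefficient of $x_2^2$ in the cost identity gives $\kappa=1$. Thus $\xi=x$ and $w=v$, so $F$ is linear.

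In particular, for the pendulum $F=\sin x_1$, no critic space containing $V^*$ is closed under policy iteration, whatever its dimension.

\head{Example 2.} With noise, the matrix $\Phi$ of a closed space need not have rank one. Let $x=(y,z)$ and $k(z)=z^4/(1+z^2)$. For small $\varepsilon>0$ put $\gamma=(1+\varepsilon k''/2)^{-1/2}$, and consider on $\R^2$
\[
\begin{aligned}
dy&=(v-y)\,ds,\\
dz&=(y-z)\,ds+\gamma\Big(y-\frac{\varepsilon k'}2\Big)dW_1
+\gamma z\Big(1+\frac{\varepsilon k'}z-\frac{\varepsilon^2k'^2}{4z^2}\Big)^{1/2}dW_2,
\end{aligned}
\]
with $\ell=y^2+z^2+v^2$. The coefficients are analytic and have linear growth. A direct computation gives \eqref{chart} with $\eta=x$, $u=v$, $h=0$ and
\[
\Phi=\begin{bmatrix}y^2&yz\\ yz&z^2+\varepsilon k(z)\end{bmatrix}.
\]
The function $V^*=\tr(P^*\Phi)$ is comparable to $|x|^2$ and satisfies $\cL V^*\le-|x|^2$. So the entries of $\Phi$ span a transversal critic space, and it is closed under policy iteration. Since $\det\Phi=\varepsilon y^2k(z)\not\equiv0$, this space does not consist of the quadratic forms in any coordinates.

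\section{Conclusions}

For analytic problems with $n\ge2$, $m\le n$ and a regular linearization, this paper determines the critic spaces that are Bellman complete, and the transversal ones that are closed under policy iteration. Near the equilibrium they all carry an LQ structure, and policy iteration on them is Kleinman's iteration. Closure is required for all candidate value functions near the optimal one. We have not settled whether it suffices that the iterates of a single run span a finite-dimensional space. Coefficients that are only smooth, and noise that does not vanish at the equilibrium, also remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abu-Khalaf, M., \& Lewis, F. L. (2005). Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. \emph{Automatica}, 41.

Beard, R. W., Saridis, G. N., \& Wen, J. T. (1997). Galerkin approximations of the generalized Hamilton--Jacobi--Bellman equation. \emph{Automatica}, 33.

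Bhandari, J., \& Russo, D. (2024). Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 72.

Cao, X., Wang, B.-C., \& Cao, Y. (2026). Stabilizer design for policy iteration in stochastic linear quadratic control: A spectrum-assignment approach. arXiv:2608.05953.

Cuchiero, C., Keller-Ressel, M., Mayerhofer, E., \& Teichmann, J. (2016). Affine processes on symmetric cones. \emph{Journal of Theoretical Probability}, 29.

Filipovi\'c, D., \& Teichmann, J. (2003). Existence of invariant manifolds for stochastic equations in infinite dimension. \emph{Journal of Functional Analysis}, 197.

Galaktionov, V. A., \& Svirshchevskii, S. R. (2007). \emph{Exact Solutions and Invariant Subspaces of Nonlinear Partial Differential Equations in Mechanics and Physics}. Chapman \& Hall/CRC.

Gisin, N., \& Percival, I. C. (1992). The quantum-state diffusion model applied to open systems. \emph{Journal of Physics A}, 25.

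Golowich, N., \& Moitra, A. (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.

Heymann, M. (1968). Comments on ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Transactions on Automatic Control}, 13.

Jakubczyk, B., \& Respondek, W. (1980). On linearization of control systems. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences, S\'erie des Sciences Math\'ematiques}, 28.

Jiang, Y., \& Jiang, Z.-P. (2012). Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics. \emph{Automatica}, 48.

Jiang, Y., \& Jiang, Z.-P. (2014). Robust adaptive dynamic programming and feedback stabilization of nonlinear systems. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 25.

Kalman, R. E. (1960). Contributions to the theory of optimal control. \emph{Bolet\'in de la Sociedad Matem\'atica Mexicana}, 5.

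Kleinman, D. L. (1968). On an iterative technique for Riccati equation computations. \emph{IEEE Transactions on Automatic Control}, 13.

Li, N., Li, X., Peng, J., \& Xu, Z. Q. (2022). Stochastic linear quadratic optimal control problem: A reinforcement learning method. \emph{IEEE Transactions on Automatic Control}, 67.

Lukes, D. L. (1969). Optimal regulation of nonlinear dynamical systems. \emph{SIAM Journal on Control}, 7.

Ng, A. Y., Harada, D., \& Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. \emph{Proceedings of ICML}.

Puterman, M. L., \& Brumelle, S. L. (1979). On the convergence of policy iteration in stationary dynamic programming. \emph{Mathematics of Operations Research}, 4.

Sampei, M., \& Furuta, K. (1986). On time scaling for nonlinear systems: Application to linearization. \emph{IEEE Transactions on Automatic Control}, 31.

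Vrabie, D., Pastravanu, O., Abu-Khalaf, M., \& Lewis, F. L. (2009). Adaptive optimal control for continuous-time linear systems based on policy iteration. \emph{Automatica}, 45.

Wonham, W. M. (1968). On a matrix Riccati equation of stochastic control. \emph{SIAM Journal on Control}, 6.

Wu, R., Sekhari, A., Krishnamurthy, A., \& Sun, W. (2024). Computationally efficient RL under linear Bellman completeness for deterministic dynamics. arXiv:2406.11810.

Yang, A., \& Boyd, S. (2023). Value-gradient iteration with quadratic approximate value functions. arXiv:2307.07086.

Zanette, A., Lazaric, A., Kochenderfer, M., \& Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. \emph{Proceedings of ICML}.

Zhang, H., \& Li, N. (2022). Data-driven policy iteration algorithm for continuous-time stochastic linear-quadratic optimal control problems. arXiv:2209.14490.

\endgroup
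\end{document}
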